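# Limit sets of follower opinions in switching trust–mistrust networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a trust–mistrust network with changing ties, the leaders can polarize while the other agents fluctuate forever between the two camps. Existing results confine each of these followers to an interval. We determine which combinations of opinions the followers can hold in the long run. We assume that the leaders' opinions converge and that the followers forget their initial opinions, as they do under uniform joint connectivity. For every signed digraph of possible ties, we find explicitly the smallest closed set $\Omega$ that attracts the followers under all such time-varying weights. The result holds in continuous time, and in discrete time when all self-weights are at least $1/2$. This bound cannot be lowered. When the leaders hold two opposite opinions, $\Omega$ is a product of sets of only four kinds: a point, a simplex, a cube with one convex piece removed, and a full cube. The third kind occurs only for antibalanced groups of followers. Periodic switching approximates every point of $\Omega$, with a period polynomial in the network size and logarithmic in the inverse error. In continuous time, if edges are activated at random for exponential durations, the accumulation points of a single trajectory almost surely fill $\Omega$.

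## I. Introduction

When a community splits into hostile camps, many of its members belong firmly to neither. They hear both sides, often at second hand, and their views shift with the company they keep. Structural balance theory [1] identifies the patterns of trust and mistrust that sustain the camps themselves. It says much less about the people in between.

A standard dynamical model is Altafini's signed version [2] of DeGroot averaging [3], in which an agent reverses the opinion of a mistrusted neighbor before averaging. On a fixed strongly connected graph, balance leads to agreement up to sign and imbalance leads to neutrality. Versions of this dichotomy hold for time-varying graphs that are uniformly jointly strongly connected [4]–[7].

With only a spanning tree, the magnitudes of the opinions need not agree [5], [6]. Xia, Cao and Johansson [8, Theorems 5 and 8] proved that a fixed, balanced root set polarizes and that all other opinions end up between the polarized values. They also observed that these other opinions need not converge [8, Remark 4]. Related work treats interval bipartite consensus [9], several groups of leaders [10], hierarchies with changing signs [11], and networks that agents join or leave [12]. For unsigned networks, containment in the convex hull of the leaders is well understood [13], and persistent fluctuations under random gossip have been studied through their moments [14]. To our knowledge, none of these works determines the set in which the vector of follower opinions fluctuates.

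In this paper we ask whether lying between the camps is the only restriction on the followers, and we identify all the others. We allow any signed digraph and any convergent leader opinions, and we assume that the followers forget their initial opinions. In continuous time, and in discrete time with self-weights at least $1/2$, different strongly connected groups of followers place no restrictions on one another. Within a group there are exactly two sources of restrictions beyond the individual intervals. One is that the group is arranged along a line. The other is Harary's antibalance [15], the property of becoming balanced when all signs are reversed. Every other group can realize every combination of individually possible opinions. If arbitrarily small self-weights are allowed in discrete time, both restrictions disappear.

Several ingredients have precedents. The restriction on a line is a form of the variation-diminishing property of tridiagonal systems [16]. Our main task is to show that no further restrictions exist. For this we read the dynamics backward as a game of sliding tokens, in the spirit of voter-model duality and pebble motion [17]. For tokens with values $\pm1$, the game is related to the irreducibility of the antivoter chain [18]. The device of undoing a slide by circulating tokens around a directed cycle is known in multi-agent path finding [19].

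Section II gives three small examples, and Section III defines the models and the set $\Omega$. Sections IV and V treat discrete and continuous time. Section VI applies the results, Section VII concludes, and the Appendix analyzes the token game.

## II. Motivating example

Consider the continuous-time model with two leaders holding the opinions $-1$ and $1$. Followers $1,2,3$ sit on a line, and adjacent followers trust each other. Follower 1 also trusts the leader at $-1$, and follower 3 trusts the leader at $1$. Containment places the followers in $[-1,1]^3$, and each one can come arbitrarily close to either end of its interval. Nevertheless, however the strengths of the ties vary under uniform joint connectivity, every accumulation point satisfies
$$x_1\le x_2\le x_3 .$$

Now add a follower 4 whose only tie is mutual trust with follower 2. With constant weights the newcomer ends up agreeing with follower 2 and does not affect the other limits. With switching it serves as a memory. Pass the opinion $1$ along $3,2,4$, then the opinion $-1$ along $1,2,3$, and finally the stored opinion along $4,2,1$. Followers 1 and 3 now each oppose the leader they trust. We shall see that every point of $[-1,1]^4$ can be approximated again and again.

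Finally, take three followers who all mistrust one another, one of whom trusts the leader at $-1$. Their possible accumulation points fill the cube except for the region
$$x_1+x_2>0,\qquad x_2+x_3>0,\qquad x_1+x_3>0,$$
which has a quarter of its volume.

With polarized leaders, these three examples and convergence to a point turn out to represent every possibility.

## III. Problem formulation

Let $\mathbb G=(\mathcal V,\mathcal E)$ be a signed digraph on $N$ agents that records the possible ties. An edge $e=(j,i,\sigma)$, with $j\ne i$ and $\sigma\in\{\pm1\}$, means that $i$ can listen to $j$ with sign $\sigma$. A tie that changes sign is represented by two parallel edges. The sign $\sigma(W)$ of a directed walk $W$ is the product of its edge signs. A signed graph is *balanced* if there are $s_i\in\{\pm1\}$ with $s_i\sigma s_j=1$ on every edge. It is *antibalanced* if there are $s_i\in\{\pm1\}$ with $s_i\sigma s_j=-1$ on every edge.

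The agents are divided into nonempty sets of *leaders* $\mathcal L$ and *followers* $\mathcal F$. Every follower is reachable from a leader. We assume throughout that
$$x_l(t)\to c_l,\qquad l\in\mathcal L .$$
How the leaders reach these limits is immaterial, so edges entering leaders are omitted from $\mathbb G$. We write $x$ for the vector of follower opinions. All norms are maximum norms, and "between" includes the endpoints.

Each edge carries a weight $w_e(t)\ge0$, which is zero when the tie is inactive. The discrete-time model is
$$x_i(t+1)=x_i(t)+\sum_{e=(j,i,\sigma)}w_e(t)\big(\sigma x_j(t)-x_i(t)\big),\qquad i\in\mathcal F, \tag{1}$$
with positive *self-weights* $p_{ii}(t)=1-\sum_{e=(j,i,\sigma)}w_e(t)$. The continuous-time model, with locally integrable weights, is
$$\dot x_i=\sum_{e=(j,i,\sigma)}w_e(t)\,(\sigma x_j-x_i),\qquad i\in\mathcal F. \tag{2}$$
In either model, let $\Phi(t,s)$ be the transition matrix of the followers when all leaders are held at zero.

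**Definition 1.** The weights are *admissible* if $\Phi(t,s)\to0$ as $t\to\infty$ for every $s$. The *limit set* of a class of weights is the closure of the set of all accumulation points of $x(t)$, taken over all admissible weights in the class and all initial opinions.

The setting of [8, Theorems 5 and 8] is a special case. There $\mathbb G$ is the union graph, $\mathcal L$ is its root set, and $c_l=\pm C$. The weights are admissible because $|\Phi|$ is bounded entrywise by the transition matrix obtained when all signs are made positive. That matrix tends to zero by the consensus theorem for jointly rooted graphs [20], applied with the leaders merged into one agent at zero.

We now define the candidate for the limit set. Put $J_l=\{c_l\}$ for a leader, and for a follower put
$$J_i=\operatorname{conv}\{\sigma(W)c_l:\ W\text{ is a walk from a leader } l\text{ to } i\}.$$
Then $\sigma J_j\subseteq J_i$ for every edge $(j,i,\sigma)$. Let $B=\prod_{i\in\mathcal F}J_i$.

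A *group* $H$ is a strongly connected component of the followers, and an edge with both ends in $H$ is *internal*. The intervals $J_i$, $i\in H$, have equal length, so $\sigma J_j=J_i$ on internal edges. Let $B_H=\prod_{i\in H}J_i$. The *input interval* of $i\in H$ is
$$I_i=\operatorname{conv}\bigcup\{\sigma J_j:\ (j,i,\sigma)\in\mathcal E,\ j\notin H\}.$$
It may be empty, but it is nonempty for at least one member of $H$.

A *gauge transformation* with signs $d_i$ replaces $x_i,I_i,J_i$ by $d_ix_i,d_iI_i,d_iJ_i$, and each internal sign $\sigma$ by $d_i\sigma d_j$. This is only a change of coordinates.

A group with $n\ge2$ members is a *chain* if they can be numbered so that its internal edges are exactly $(k,k+1,\sigma_k)$ and $(k+1,k,\sigma_k)$ for $1\le k<n$. We always describe a chain in a gauge in which all $\sigma_k=1$.

**Definition 2.** Let $H$ be a group with $n$ members, and let $x\in\mathbb R^H$.

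(a) If $H$ is not a chain, $x$ is *locked* if there is $s\in\{\pm1\}^H$ such that
$$s_i\sigma s_j=-1\quad\text{and}\quad s_i(x_i-\sigma x_j)>0$$
for every internal edge $(j,i,\sigma)$, and $s_i(x_i-u)>0$ for all $i\in H$ and $u\in I_i$.

(b) If $H$ is a chain, $x$ is *locked* if there are indices $k_1<\dots<k_m$, with $m\ge1$, and alternating signs $s_1,\dots,s_m$ such that
$$s_a(x_{k_a}-x_{k_{a+1}})>0\qquad(1\le a<m),$$
$$s_a(x_{k_a}-u)>0\qquad(1\le a\le m,\ \ u\in I_a\cup\dots\cup I_{a+n-m}).$$

Let $\Omega_H$ be the set of points of $B_H$ that are not locked, and let
$$\Omega=\prod_H\Omega_H .$$

In particular, $\Omega_H=B_H$ whenever $H$ is neither a chain nor antibalanced. The locked points form a finite union of open polyhedra, so $\Omega$ is a finite union of compact polytopes.

The set $\Omega$ is nonempty. Indeed, take $u$ in a nonempty $I_k$. In case (a), no point with $x_k=u$ is locked. In case (b), the constant vector $u$ lies in $B_H$ and is not locked.

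Our goal is to prove that $\Omega$ is the limit set.

## IV. Discrete-time model

The first lemma allows us to hold the leaders at $c$.

**Lemma 1.** *Consider (1) or (2) with admissible weights. Let $x$ be a solution, and let $\hat x$ be any solution with the same weights and with the leaders held at $c$. Then $x(t)-\hat x(t)\to0$.*

*Proof.* A cube $[-\eta,\eta]^{\mathcal F}$ is invariant as long as the leaders stay in $[-\eta,\eta]$. Linearity therefore gives
$$\|x(t)-\hat x(t)\|\le\|\Phi(t,s)\|\,\|x(s)-\hat x(s)\|+\sup_{r\ge s}\max_{l\in\mathcal L}|x_l(r)-c_l| .$$
Let $t\to\infty$ and then $s\to\infty$. $\square$

With the leaders at $c$, a *move* along $(j,i,\sigma)$ with step $\alpha\in[0,1]$ replaces $x_i$ by $(1-\alpha)x_i+\alpha\sigma x_j$ and changes nothing else. A move with $\alpha=1$ is a *copy*.

**Lemma 2.** *Every move maps $B$ into $B$ and $\Omega$ into $\Omega$.*

*Proof.* The first claim follows from $\sigma J_j\subseteq J_i$. Let $x\in B$, and let $x'$ result from moving $i\in H$ toward $y=\sigma x_j$. If $j\notin H$, then $y\in I_i$. We show that if $x'_H$ is locked, so is $x_H$.

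Suppose that $H$ is not a chain. Then $s_i(x_i'-y)>0$. Since $x_i'$ lies between $x_i$ and $y$, we get $s_ix_i\ge s_ix_i'$. The inequalities of Definition 2(a) have the forms $s_kx_k+s_{k'}x_{k'}>0$ and $s_kx_k>s_ku$. Increasing $s_ix_i$ preserves them, so $x_H$ is locked.

Suppose that $H$ is a chain. If $i$ is not among the indices that lock $x'_H$, or if $i=k_a$ and $s_ax_i\ge s_ax_i'$, the same indices lock $x_H$. Otherwise $i=k_a$ and $s_ay\ge s_ax_i'$. Since $a\le k_a\le a+n-m$, this excludes $y\in I_i$. Hence $j=i\pm1$ and $y=x_j=x'_j$. It also excludes $j=k_{a\pm1}$, because $s_a(x'_{k_a}-x'_{k_{a\pm1}})>0$. Replacing $k_a$ by $j$ thus keeps the indices in order and locks $x_H$. $\square$

For the converse we first consider one group in isolation. A *local move* in $H$ replaces one $x_i$ by a point between $x_i$ and $y$, where either $y=\sigma x_j$ for an internal edge $(j,i,\sigma)$, or $y\in I_i$. A *rotation* lets all agents on a simple directed cycle of internal edges copy along that cycle simultaneously. The following lemma is the main step, and it is proved in the Appendix.

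**Lemma 3.** *Let $H$ be a group with $n$ members. Any point of $B_H$ can be taken to any point of $\Omega_H$ by $O(n^5)$ local moves. It can be taken to any point of $B_H$ by finitely many local moves and rotations.*

**Proposition 1.** *For every $z\in\Omega$ there is a sequence of $O(N^6)$ moves that maps all of $\mathbb R^{\mathcal F}$ to $z$. For every $z\in B$ there is a finite sequence of moves and rotations that does so.*

*Proof.* First copy outward along a spanning forest rooted at the leaders. This maps every initial vector to one and the same point of $B$. The remaining moves may therefore be chosen with knowledge of the state, which stays in $B$.

A local move of $i\in H$ toward a point of $I_i$ is also a local move toward an endpoint of $I_i$. Such an endpoint equals $\sigma\,\sigma(W)c_l$, where $(j,i,\sigma)$ is an edge with $j\notin H$ and $W$ is a walk from $l$ to $j$. We may take $W$ to have fewer than $2N$ edges, by shortening it until no pair (vertex, accumulated sign) repeats. This amounts to choosing a path in the enlarged graph of [4], [8].

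Copying successively along $W$ gives $x_j=\sigma(W)c_l$, after which one move of $i$ has the desired effect. The walk avoids $H$, since otherwise $j$ would belong to $H$. Thus each local move can be carried out by at most $2N$ moves, which alter only $i$ and groups upstream of $H$.

Order the groups so that each precedes all groups upstream of it, and apply Lemma 3 to them in this order. Once a group has been set to $z_H$, it is not disturbed again. $\square$

### A. Self-weights at least $1/2$

**Lemma 4.** *Let the leaders be at $c$, and let $x'$ result from $x$ by one step of (1) in which all self-weights are at least $1/2$. Then $x'$ can be obtained from $x$ by finitely many moves.*

*Proof.* Let $U=\{i:x_i'\ne x_i\}$. For $i\in U$ choose an edge $(f(i),i,\sigma_i)$ for which $y_i=\sigma_ix_{f(i)}$ is farthest from $x_i$ in the direction of $x_i'-x_i$. Then $x_i'$ lies between $x_i$ and $(x_i+y_i)/2$.

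As long as some $i\in U$ is not in $f(U)$, move it to $x_i'$ and delete it from $U$. This leaves the targets $y_k$ of the remaining agents unchanged. When the process stops, $f$ permutes $U$.

On each cycle of $f$, choose $i$ with the largest gap $g=|y_i-x_i|$, and update the agents in the order $f(i),f^2(i),\dots,i$. Every agent except $i$ finds its target unchanged. The target of $i$ has shifted by at most $g/2$, so it is still on the same side of $x_i$, at distance at least $g/2$. Hence $i$ can also move to $x_i'$. $\square$

**Theorem 1.** *Consider (1) with $p_{ii}(t)\ge1/2$ for all followers and all $t$. Its limit set is $\Omega$. More precisely:*

*(i) For admissible weights, every solution satisfies $\operatorname{dist}(x(t),\Omega)\to0$.*

*(ii) For every $z\in\Omega$ and $0<\varepsilon<1$, this class contains admissible weights of period $T=O(N^6\log(N/\varepsilon))$, using every edge in each period, for which every solution satisfies*
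$$\limsup_{k\to\infty}\|x(kT)-z\|\le\varepsilon\|c\| .$$

*Proof.* By Lemmas 2 and 4, $\Omega$ is invariant when the leaders are at $c$. Lemma 1, with $\hat x(0)\in\Omega$, gives (i).

For (ii), take the sequence of Proposition 1, discard the moves with step zero, and prefix one move with step $1/2$ along every edge. The resulting $K=O(N^6)$ moves still map everything to $z$. Put $\delta=\varepsilon/(4K)$ and replace each step $\alpha$ by $\min(\alpha,1-\delta)$. Let $\Psi$ be the composition of the modified moves.

Moves are nonexpansive and preserve the cube of radius $\rho=\max(\|x\|,\|c\|)$. On this cube, each modification changes a move by at most $2\delta\rho$. Therefore
$$\|\Psi(x)-z\|\le\tfrac{\varepsilon}{2}\max(\|x\|,\|c\|). \tag{3}$$
Letting $\|x\|\to\infty$ shows that the linear part of the affine map $\Psi$ has norm at most $\varepsilon/2$.

A move with step $\alpha\le1-\delta$ equals $r=\lceil\log_2(1/\delta)\rceil$ identical steps of (1), each with self-weight $(1-\alpha)^{1/r}\ge1/2$. Repeat the resulting schedule with period $T=Kr$. The weights are admissible because $\Psi$ is a contraction. Now apply Lemma 1 and (3) with $\hat x(0)\in\Omega$, noting that $\|\hat x(t)\|\le\|c\|$ for all $t$. $\square$

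We next specialize to polarized leaders, scaled so that every $c_l$ is $\pm1$. Each $I_i$ is then $\emptyset$, $\{1\}$, $\{-1\}$ or $[-1,1]$. Let $\hat H$ be the signed graph formed by $H$, its internal edges, a new vertex $0$, and an edge $(0,i,\tau)$ for every $\tau\in I_i\cap\{\pm1\}$. Call a chain a *corridor* if, for one of its two numberings, $I_1=\{-1\}$, $I_n=\{1\}$, and all other input intervals are empty.

**Theorem 2.** *Suppose that $c_l\in\{\pm1\}$ for every leader. For each group $H$, the first applicable case below gives $\Omega_H$.*

1. *If $\hat H$ is balanced, $\Omega_H$ is a single vertex of $[-1,1]^H$.*
2. *If $H$ is a corridor, $\Omega_H=\{x:\ -1\le x_1\le\dots\le x_n\le1\}$.*
3. *If $\hat H$ is antibalanced, with signs $s$ normalized by $s_0=1$, then*
$$\Omega_H=\{x\in[-1,1]^H:\ s_ix_i+s_jx_j\le0\text{ for some internal edge }(j,i,\sigma)\}.$$
4. *Otherwise, $\Omega_H=[-1,1]^H$.*

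*Proof.* The interval $J_i$ is the convex hull of the signs of the walks from $0$ to $i$ in $\hat H$. These intervals are points exactly when $\hat H$ is balanced, which gives case 1. From now on $B_H=[-1,1]^H$.

For $x_i\in[-1,1]$, the requirement that $s_i(x_i-u)>0$ for all $u\in I_i$ forces $I_i\subseteq\{-s_i\}$. Hence a lock of type (a), or of type (b) with $m=n$, can exist only if $\hat H$ is antibalanced with these signs and $s_0=1$. These signs are unique by connectivity. Also $n\ge2$, since a single follower would have $I_i=[-1,1]$. The locked points are then exactly those with $s_ix_i+s_jx_j>0$ on every internal edge, because these inequalities already imply $s_ix_i>-1$.

It remains to consider a chain with a lock of length $m<n$. Length $m=1$ is impossible in $B_H$, since the inputs have convex hull $[-1,1]$. For $2\le m<n$, each position $1<k<n$ lies in the range $[a,a+n-m]$ for two consecutive values of $a$. The corresponding signs are opposite, so $I_k=\emptyset$. Moreover $I_1\subseteq\{-s_1\}$ and $I_n\subseteq\{-s_m\}$. As the inputs have convex hull $[-1,1]$, the chain is a corridor.

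In a corridor every lock has $s_1=1$, and so contains a descent $x_k>x_{k'}$ with $k<k'$. Conversely, every descent is a lock with $m=2$. This gives case 2, and cases 3 and 4 follow. $\square$

**Remark 1.** Membership in $\Omega$ can be tested in polynomial time for any rational $c$ and $x$. The intervals come from reachability in the enlarged graph. In Definition 2(a) there are at most two candidates for $s$. In (b), for each $m$ and $s_1$, dynamic programming over the pairs $(a,k_a)$ finds a lock if one exists.

### B. Self-weights below $1/2$

Agents with little self-trust can overshoot one another, and this removes the restrictions.

**Theorem 3.** *Consider (1).*

*(i) The limit set of the class of all weights with positive self-weights is $B$. Periodic weights suffice to approximate each of its points.*

*(ii) Suppose that every $c_l$ is $\pm1$ and that $\Omega\ne B$. For every $0<\beta<1/2$, there are admissible periodic weights with all self-weights at least $\beta$ under which every solution has an accumulation point outside $\Omega$.*

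*Proof.* (i) The box $B$ is invariant when the leaders are at $c$, so it attracts all solutions by Lemma 1. For the converse, repeat the proof of Theorem 1(ii) with the second part of Proposition 1. A rotation whose steps are reduced to $1-\delta$ is one step of (1) with positive self-weights.

(ii) Some group $H$ falls under case 2 or case 3 of Theorem 2. In case 2, take $z_H=(-1,1,\dots,1)$ and let agents 1 and 2 give weight $1-\beta$ to each other. After one step, $x_1=1-2\beta>2\beta-1=x_2$. In case 3, take $z_H=-s$ and let each member give weight $1-\beta$ to one internal edge. After one step, $x_H=(1-2\beta)s$.

In both cases one step $S$ maps a point $z\in\Omega$ to a point outside $\Omega$. Append this step to the schedule that satisfies (3). The period map $S\circ\Psi$ is a contraction that preserves $B$ and maps it to within $\varepsilon/2$ of $S(z)$. Since $\Omega$ is closed, Lemma 1 gives the claim for small $\varepsilon$. $\square$

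## V. Continuous-time model

No assumption on the size of the weights is needed in continuous time.

**Theorem 4.** *The limit set of (2) is $\Omega$. Statements (i) and (ii) of Theorem 1 hold for (2). In (ii), the schedule can be chosen so that exactly one edge is active at a time, with weight one.*

*Proof.* Hold the leaders at $c$. For constant weights, a sufficiently short Euler step of (2) is a step of (1) with self-weights at least $1/2$, and so preserves $\Omega$. Since $\Omega$ is closed, the flow preserves it too. Locally integrable weights are $L^1$ limits of nonnegative piecewise constant weights on bounded intervals, and the corresponding solutions converge by Grönwall's inequality. Thus $\Omega$ is invariant for all weights, and Lemma 1 gives (i).

Activating one edge with unit weight for time $-\ln(1-\alpha)$ performs a move with step $\alpha$. The map $\Psi$ in (3) can therefore be realized in time at most $K\ln(1/\delta)$, and (ii) follows as before. $\square$

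**Remark 2.** Suppose that the leaders interact through a fixed, strongly connected, balanced graph with a negative edge. The periodic schedules above then satisfy the hypotheses of [8, Theorems 5 and 8]. Taken over all weights allowed by those theorems, the limit set is therefore $B$ in discrete time and $\Omega$ in continuous time. The two models obey the same containment statement but can have different limit sets.

The switching need not be designed for the followers to explore all of $\Omega$.

**Theorem 5.** *Consider (2). At time zero and at each jump of a unit-rate Poisson process, draw the set of active edges independently from a fixed distribution, and give these edges weight one. Assume that each single-edge set has positive probability. Then, almost surely, the weights are admissible and the set of accumulation points of every solution is exactly $\Omega$.*

*Proof.* Fix $z\in\Omega$ and $0<\varepsilon<1$. The map $\Psi$ in (3) consists of $K$ single-edge phases of positive duration, and it depends continuously on these durations. Hence, with positive probability, a block of $K$ random phases gives a map whose linear part has norm at most $\varepsilon$ and which sends $\Omega$ to within $\varepsilon(1+\|c\|)$ of $z$.

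Disjoint blocks are independent, so this happens infinitely often almost surely. All other phases are nonexpansive, so the weights are admissible. Apply this argument to a countable dense set of points $z$ and to a sequence $\varepsilon\to0$. A solution that starts in $\Omega$ with the leaders at $c$ then stays in $\Omega$ and accumulates at each of its points. Lemma 1 extends the conclusion to every solution. $\square$

**Remark 3.** The passage from controllability to random switching is an instance of a known principle, which relates a randomly switched flow to its accessible set [21]. What is new in Theorem 5 is the explicit determination of that set. The theorem also applies to unsigned networks with stubborn agents, where it complements the moment calculations made in [14] for gossip with fixed step sizes.

## VI. Illustrative examples

The first network of Section II is a corridor. In the second, followers 1 and 3 have opposite inputs, so $\hat H$ is not balanced. It is not antibalanced either: the ties to follower 2 would force $s_1=s_3$, while the inputs would force $s_1=-s_3$. Its limit set is thus the full cube.

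The third network falls under case 3 of Theorem 2 with $s=(1,1,1)$. Its limit set contains $(1,1,-1)$, $(1,-1,1)$ and $(-1,1,1)$ but not their average. Limit sets therefore need not be convex.

In the union of the two six-agent graphs of [8, Section VI], agents 1 and 2 converge to some $C$ and agent 3 to $-C$. Take $C>0$. Each of the followers $4,5,6$ is a group by itself, and
$$\Omega=[-C,C]\times\{-C\}\times[-C,C].$$
The oscillation of agents 4 and 6 reported there is one orbit in a square that random switching fills.

For an example with three leaders, return to the line of three followers and let follower 2 also trust a neutral leader. Then $I_1=\{-1\}$, $I_2=\{0\}$ and $I_3=\{1\}$. The only locks in the cube are pairs $k<k'$ with $x_k>0>x_{k'}$. The opinions need no longer be ordered, but their signs must be. The set $\Omega$ consists of four of the eight closed orthants of the cube.

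## VII. Conclusion

We have determined the limit set of the followers in a signed network with convergent leaders and admissible time-varying weights, in continuous time and in discrete time with self-weights at least $1/2$. For polarized leaders, balance decides whether a group of followers must converge. If it need not, only corridors and antibalance restrict how its members fluctuate together.

We have not determined the limit set when the self-weights have a prescribed lower bound strictly between $0$ and $1/2$, or when bounds on the weights and on the connectivity window are fixed in advance. Vector-valued opinions also remain open, since our arguments rely on the order of the real line.

## Appendix

*Proof of Lemma 3.* If $B_H$ is a point, there is nothing to prove. Assume otherwise.

**Normalization.** If all closed walks in $H$ are positive, a gauge transformation makes all internal edges positive. The intervals $J_i$ then coincide, and a common affine change of variable turns them into $[-1,1]$. If some closed walk is negative, the $J_i$ all equal one interval symmetric about zero, which we scale to $[-1,1]$. These changes respect local moves, rotations and locks.

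Each endpoint of $J_i$ comes from a walk that starts at a leader. Cutting this walk where it enters $H$, and shortening it, gives the following property.

> **(P)** For every $i\in H$ and $\tau\in\{\pm1\}$, there is an internal walk $W$ from some $k$ to $i$, with fewer than $2n$ edges, such that $\sigma(W)\tau\in I_k$.

**The token game.** A *pattern* $p$ places *tokens*, with values $p_i\in[-1,1]$, on some members of $H$. The other members are *blank*. A state $x$ *matches* $p$ if $x_i=p_i$ at every token.

A token at $i$ *sees* every value in $I_i$. It also sees $\sigma p_j$ whenever $(j,i,\sigma)$ is an internal edge and $j$ carries a token. There are three operations.

- *Slide:* if $(j,i,\sigma)$ is internal and $j$ is blank, transfer a token from $i$ to $j$ and multiply its value by $\sigma$.
- *Push:* if the token at $i$ sees $y$, replace $p_i$ by any $p_i'\in[-1,1]$ such that $p_i$ lies between $y$ and $p_i'$.
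- *Erase:* remove a token that sees its own value.

If an operation turns $p$ into $p'$, then one local move of $i$ takes any state matching $p'$ to a state matching $p$. For a slide or an erasure this move is a copy, and for a push it is a move toward $y$. Every state matches the empty pattern. It thus suffices to reduce the full pattern given by the target $z\in\Omega_H$ to the empty pattern in $O(n^5)$ operations.

**Case 1: $H$ is a chain.** We remove the tokens one at a time without changing the values of the others. The remaining values $y_1,\dots,y_m$ then always form a subsequence of $z$. Let
$$S_a=\{y_{a-1},y_{a+1}\}\cup I_a\cup\dots\cup I_{a+n-m},$$
where $y_0$ and $y_{m+1}$ are omitted. This set is nonempty. With $O(n^2)$ slides, the tokens can be arranged in a contiguous block with token $a$ at any position in $[a,a+n-m]$. So token $a$ can be made to see any chosen element of $S_a$.

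Suppose that $u\le y_a\le u'$ for some $a$ and some $u,u'\in S_a$. Let token $a$ see $u$, push it to $u'$, let it see $u'$, and erase it.

Otherwise each $y_a$ lies strictly above or strictly below all of $S_a$. Put $s_a=1$ or $s_a=-1$ accordingly. These signs alternate, because $y_{a+1}\in S_a$ and $y_a\in S_{a+1}$. The subsequence then locks $z$, a contradiction. Hence all tokens can be removed in $O(n^3)$ operations.

**Case 2: $H$ is not a chain.**

*Step 1: the first blank.* In the full pattern, every token sees at least one value. If some $z_i$ lies between two values that it sees, push it to one of them and erase it.

Otherwise, put $s_i=1$ if $z_i$ is strictly above everything it sees, and $s_i=-1$ if it is strictly below. Since $z$ is not locked, some internal edge $(j,i,\sigma)$ has $s_i\sigma s_j=1$. Then
$$s_j(\sigma z_i-z_j)=s_i(z_i-\sigma z_j)>0 .$$
Thus $z_j$ lies between $\sigma z_i$ and any value seen at $j$. Push the token at $j$ to $\sigma z_i$, and erase the token at $i$.

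It remains to show that from any pattern with $1\le m<n$ tokens, one token can be removed in $O(n^4)$ operations.

*Step 2: a single token.* By (P), some $I_k$ contains a value $\tau\in\{\pm1\}$. Slide the token to $k$ and push it to $-\tau$. Apply (P) to $k$ and $-\tau$, and slide the token backward along the resulting walk. It arrives with a value in the input interval there and is erased.

From now on $2\le m<n$.

*Step 3: rounding.* For a token at $i$, take a shortest internal path to $i$ from another token. Its interior is blank. Slide the token backward along this path until it sees the other token, and push it to $1$ or $-1$, at least one of which is allowed. Doing this for each token makes all values $\pm1$ in $O(n^2)$ operations.

*Step 4: ignoring directions.* Every slide can be undone by at most $2n^2$ slides. Indeed, its edge lies on a simple directed cycle of length $\ell\le n$ that contains a blank. Starting with the given slide and working around the cycle, we can advance every token on it by one place. After $2\ell$ such rounds, each token has gone around twice and has its original position and value.

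Consequently a token can cross an internal edge to a blank vertex in either direction, its value being multiplied by the sign of the edge. Call this a *shift*. It costs at most $2n^2$ slides.

Along any spanning tree of the underlying undirected graph, at most $n^2$ shifts bring the tokens onto any prescribed set of $m$ vertices. To see this, take a leaf. If it must be filled, bring the nearest token to it. If it must be emptied, shift the tokens on the path to the nearest blank by one place. Then delete the leaf and continue.

*Step 5: forcing an erasure.* An erasure is available as soon as two tokens joined by an internal edge of sign $\sigma$ have product $\sigma$. We show that $O(n^2)$ shifts suffice to make some erasure available.

If two members are joined by internal edges of both signs, in whichever directions, put tokens on both. One of these edges permits an erasure. We may therefore assume that the underlying undirected graph $\Gamma$ is a simple signed graph. It is not a path, since strong connectivity would then make $H$ a chain. So $\Gamma$ has a vertex of degree at least three, or it is a cycle.

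Suppose that a vertex $b$ has distinct neighbors $a_1,a_2,a_3$. Choose a spanning tree containing these three edges and a gauge in which the tree is positive. Shifts along the tree then preserve values.

- If $m\ge3$, put tokens on $a_1,a_2,a_3$ and leave $b$ blank. Two of the three values agree. Shifting one of these two tokens to $b$ permits an erasure.
- If $m=2$, put the tokens on $a_1,a_2$. If they agree, proceed in the same way. If they are opposite, they can be exchanged by six shifts using $b$ and $a_3$. Fix $k$ and $\tau\in I_k\cap\{\pm1\}$, and a sequence of tree shifts that brings a token to $k$. Performed either with or without the exchange beforehand, this sequence brings the value $\tau$ to $k$, where it is erased.

Finally, suppose that $\Gamma$ is a cycle. Choose $k$ with $I_k\cap\{\pm1\}\neq\emptyset$, a spanning tree containing both edges at $k$, and a gauge in which the tree is positive. Put tokens on both neighbors of $k$ and leave $k$ blank. If they agree, shifting either one to $k$ permits an erasure. If they are opposite, one has its value in $I_k$, and it is erased after shifting to $k$.

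Each removal costs $O(n^4)$ operations, which proves the first assertion of the lemma.

**Rotations.** Read backward, a rotation slides all tokens on a directed cycle at once, and it needs no blank. Every internal edge lies on such a cycle. A chosen token can therefore travel backward along any internal walk, whatever the other tokens are. The argument of Step 2 now removes the tokens of any $z\in B_H$ one by one, whether or not $H$ is a chain. This proves the second assertion. $\square$
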